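# Tracking the best hyperplane with the fewest bits

Claude

*Autonomous unpublished manuscript*

**Abstract** Budget Perceptrons compete with shifting hyperplanes of norm $U$ while storing $\Theta(U^2)$ support vectors. This count says little about actual memory, since a support vector can be arbitrarily long and a learner need not store examples at all. We determine the memory in bits. For $n$ trials in dimension $d\gtrsim U^2\ln U$, attaining the Perceptron-type shifting bound within a constant factor takes

$$\Theta\big(\min\{d,\;U^2\ln(n/U^2)\}\,\ln U+\ln d\big)$$

bits with randomization, and $\Theta(d\ln U)$ bits without it. The randomized upper bound is achieved by an efficient algorithm, with high probability, against an adaptive adversary that may choose each label after seeing the prediction. The lower bound holds for every algorithm, already on separable sequences fixed in advance. It rests on a dimension-free inequality: an $s$-bit summary of $N$ Gaussian observations that is updated on-line retains Fisher information $O(sN/\ln N)$, whereas one computed off-line can retain $\Theta(sN)$. We also show how the factor $\ln U$ can be traded for additional mistakes.

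**Keywords** Mistake bounds · Perceptron algorithm · Budget algorithms · Space complexity · Adaptive adversaries

## 1 Introduction

How much must a learner remember in order to follow a changing linear classifier? The literature on budget algorithms measures memory by the number $B$ of stored examples. The Forgetron of Dekel, Shalev-Shwartz, and Singer (2008) competes with classifiers of norm $U=O(\sqrt{B/\ln B})$. Cavallanti, Cesa-Bianchi, and Gentile (2007) reached the optimal order $U=\Theta(\sqrt B)$, for shifting classifiers, by evicting support vectors at random. Liao et al. (2024) obtained the same order deterministically for a fixed classifier.

These results are optimal among algorithms that predict with a combination of stored examples. They do not say how much memory the task itself requires. Here we allow the learner any representation and any computation, and charge it for the bits it carries from one trial to the next. Our main result (Theorem 10) is that, in high dimension, the answer is

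$$\Theta\big(U^2\cdot\ln U\cdot\ln(n/U^2)+\ln d\big). \tag{1}$$

Deterministic learners need $\Theta(d\ln U)$ bits. Thus randomization, which does not change the order of the number of support vectors, reduces the dependence on the dimension exponentially once bits are counted.

For sequences fixed in advance, an upper bound close to the first term of (1) is folklore. One projects onto $O(U^2\ln n)$ random directions, which preserves margins (Arriaga & Vempala, 2006), and rounds the weights (see, e.g., Golovin et al., 2013). This argument fails when the data react to the predictions, and linear sketches can indeed be attacked (Hardt & Woodruff, 2013). The usual repair is a union bound over the possible interactions (Ben-Eliezer et al., 2020). Applied to margin preservation, it requires order $U^4\ln n$ directions. We apply it instead to a much weaker property, namely that the sketch does not greatly shrink the sum of the learner's own mistakes. Adaptivity then costs only a constant factor.

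The main work is the lower bound, which shows that the three factors in (1) multiply for every algorithm. Known space lower bounds concern other tasks, such as producing a separator for an entire stream (Dagan, Kur, & Shamir, 2019), learning from very few examples (Brown, Bun, & Smith, 2022), or convex optimization (e.g., Menart, Nikolov, & Shamir, 2026). We build on three earlier ideas.

- The planted Gaussian cluster, analyzed by strong data processing, appears in Feldman, Kornowski, and Lyu (2025).
- The cost of rare false positives is familiar from membership filters (Carter et al., 1978).
- The idea that different time scales compete for the same memory comes from the work of Braverman, Garg, and Woodruff (2020) on the coin problem (see also Braverman & Zamir, 2025).

We need a version of the last idea that applies when the learner knows almost nothing about each individual coordinate. Theorem 6 provides one. It improves by a logarithmic factor, for on-line summaries, the Fisher information bound for $s$-bit messages of Barnes, Han, and Özgür (2020).

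Section 2 presents the algorithm. Section 3 proves the lower bounds and the main theorem. Section 4 treats learners that are allowed more mistakes, and Section 5 lists open problems.

### 1.1 Basic definitions, preliminaries and notation

On trial $t=1,\dots,n$ the learner receives $\boldsymbol x_t\in\mathbb R^d$ with $\|\boldsymbol x_t\|\le1$, predicts $\widehat y_t\in\{-1,+1\}$, and receives the label $y_t$. We write $M$ for the number of mistakes. For comparison vectors $\boldsymbol u_1,\dots,\boldsymbol u_n$ of norm at most $U$, the hinge loss and the total shift are

$$D=\sum_{t=1}^n\max\{0,1-y_t\boldsymbol u_t^\top\boldsymbol x_t\},\qquad S=\sum_{t=2}^n\|\boldsymbol u_t-\boldsymbol u_{t-1}\|.$$

A sequence is *$U$-separable* if $D=S=0$ can be achieved. A mistake bound for separable sequences of length $n$ also holds for shorter ones, since the last example can be repeated.

An *$s$-bit learner* has a state in $\{0,1\}^s$, whose initial value may be random. Its prediction is a measurable function of $t$, the state, $\boldsymbol x_t$, and fresh random coins. Its next state is a function of these and $y_t$. Computation within a trial is free, but coins needed later must be kept in the state. Where we explicitly allow a *free string*, the learner may also consult a read-only random string at no charge.

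A learner is *$c$-competitive*, for given $U,n,d$, if on every fixed sequence of examples and for all comparison vectors of norm at most $U$,

$$\mathbb E M\le c\,(D+US+U^2).$$

An *adaptive adversary* chooses $\boldsymbol x_t$ knowing all earlier predictions, and chooses $y_t$ knowing $\widehat y_t$ as well. It has unlimited computing power but cannot read the learner's state.

Entropy $H$ and mutual information $I$ are in nats. We will use the fact that the points of $\eta\mathbb Z^d$ of norm at most $R\eta\sqrt d$ can be indexed with

$$O\big(d\ln(2+R)\big)\text{ bits}. \tag{2}$$

Indeed, they correspond to integer vectors of $\ell_1$ norm at most $Rd$. There are at most $2^d\binom{\lfloor Rd\rfloor+d}{d}\le(2e(R+1))^d$ of these.

## 2 A sketched Perceptron with budget

The Sketched Budget Perceptron (SBP), shown in Fig. 1, works in epochs of $B$ mistakes. In each epoch it runs a Perceptron on $k$ random features. Each feature has an energy allowance, and is ignored on any instance that would exceed it. This lets us use features with very little randomness.

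We generate the features by a standard construction. There is a four-wise independent distribution $\mu$ of unbiased signs on $\{-1,+1\}^d$ that can be sampled from $O(\ln d)$ bits (Alon, Matias, & Szegedy, 1999). Choose $k$ such bit strings along a random walk on a constant-degree expander. This turns a *seed* of $O(k+\ln d)$ bits into sign vectors $\boldsymbol r_1,\dots,\boldsymbol r_k$, in polynomial time. By the expander Chernoff bound (Gillman, 1998), there is an absolute constant $\kappa>0$ such that, for every $G\subseteq\{-1,+1\}^d$,

$$\mathbb P\Big(\#\{j:\boldsymbol r_j\in G\}<\big(\mu(G)-\tfrac1{16}\big)k\Big)\le2e^{-\kappa k}. \tag{3}$$

> **Algorithm:** Sketched Budget Perceptron.
> **Parameters:** integers $B\ge2$ and $k\ge1$.
> **At the start of each epoch:** draw a new seed and set $\boldsymbol a=\boldsymbol e=\boldsymbol 0\in\mathbb R^k$.
> **For** $t=1,2,\dots$
> 1. Receive $\boldsymbol x_t$. For each $j$, let $g_j$ be $\boldsymbol r_j^\top\boldsymbol x_t$ rounded toward zero to a multiple of $1/B$. Set $h_j=g_j$ if $e_j+g_j^2\le16B$, and $h_j=0$ otherwise.
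> 2. Predict $\widehat y_t=\operatorname{sgn}(\boldsymbol a^\top\boldsymbol h)$ and receive $y_t$.
> 3. If $\widehat y_t\ne y_t$, set $\boldsymbol a\leftarrow\boldsymbol a+y_t\boldsymbol h$ and $e_j\leftarrow e_j+h_j^2$ for all $j$.
> 4. After the $B$-th mistake of the epoch, start a new epoch.

**Fig. 1** The sketched budget Perceptron algorithm

Each $a_j$ is a multiple of $1/B$ of magnitude at most $4B^{3/2}$, and each $e_j$ is a multiple of $1/B^2$ in $[0,16B]$. The state, including the seed, therefore takes $O(k\ln B+\ln d)$ bits. Moreover, $y_t\boldsymbol a^\top\boldsymbol h\le0$ on a mistake, so at all times

$$\|\boldsymbol a\|^2\le\sum_je_j\le16Bk. \tag{4}$$

### 2.1 Analysis

Consider a list of at most $B$ examples, and let $\boldsymbol v$ be the sum of its signed instances $y\boldsymbol x$. Let $\boldsymbol a$ be obtained by performing the update of Fig. 1 on each example of the list in order, starting from zero. Call the seed *faithful* to the list if

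$$\|\boldsymbol v\|\le2+8\|\boldsymbol a\|/\sqrt k. \tag{5}$$

**Lemma 1.** *For any fixed list of at most $B$ examples, the seed is faithful with probability at least $1-2e^{-\kappa k}$.*

*Proof:* Let $G$ consist of the sign vectors $\boldsymbol r$ such that $|\boldsymbol r^\top\boldsymbol v|\ge\|\boldsymbol v\|/2$ and $\sum(\boldsymbol r^\top\boldsymbol x)^2\le16B$, where the sum is over the list. Under $\mu$, the variable $\boldsymbol r^\top\boldsymbol v$ has second moment $\|\boldsymbol v\|^2$ and fourth moment at most $3\|\boldsymbol v\|^4$. By the Paley–Zygmund inequality, the first condition holds with probability at least $3/16$. By Markov's inequality, the second fails with probability at most $1/16$. Hence $\mu(G)\ge1/8$.

By (3), with the stated probability at least $k/16$ of the $\boldsymbol r_j$ lie in $G$. Such a feature never exceeds its allowance, and its rounding errors total at most $1$. Thus $|a_j|\ge\|\boldsymbol v\|/2-1$ for at least $k/16$ indices, which gives (5). □

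Call an epoch *balanced* if it contains trials $t_1<\dots<t_B$, not necessarily mistaken ones, such that

$$\Big\|\sum_{i\le l}y_{t_i}\boldsymbol x_{t_i}\Big\|\le34\sqrt B\qquad\text{for }l=1,\dots,B.$$

The next lemma is the usual shifting argument. It is proved in Appendix A.

**Lemma 2.** *Let $\varepsilon\in(0,1)$. If all completed epochs of a run are balanced, then for all comparison vectors of norm at most $U\le(1-\varepsilon)\sqrt B/34$,*

$$M\le\frac{D+34\,S\sqrt B}{\varepsilon}+B. \tag{6}$$

**Theorem 3.** *Let $2\le B\le n$ and $k=\lceil(4/\kappa)B\ln(en/B)\rceil$. Then SBP uses $O(B\ln B\ln(en/B)+\ln d)$ bits. Against any adaptive adversary, with probability at least $1-(en/B)^{-B}\ge1-1/n$, bound (6) holds simultaneously for all $\varepsilon$ and all comparison vectors allowed in Lemma 2.*

*Remark 4.* A kernel on a finite domain $\mathcal X$ is a linear kernel in dimension $|\mathcal X|$. For every kernel bounded by $1$, the term $\ln d$ is therefore at most the size of a constant number of instances. The feature map need not be efficient in general.

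It can be bypassed when the kernel equals $\mathbb E_\omega[\phi_\omega(x)\phi_\omega(x')]$ with $|\phi_\omega|\le\sqrt2$ and $\omega$ a string of $\ell$ random bits. Up to discretization, this is the setting of Rahimi and Recht (2007). Replace $\boldsymbol r^\top\boldsymbol x$ by $(2B)^{-1/2}\sum_{i\le2B}\sigma_i\phi_{\omega_i}(x)$, where the pairs $(\sigma_i,\omega_i)$ of a sign and a string are uniform and four-wise independent. The fourth moment in Lemma 1 becomes at most $3\|\boldsymbol v\|^4+B\|\boldsymbol v\|^2$. Only the case $\|\boldsymbol v\|^2\ge B$ matters for balance, so the theorem holds with other constants and with $\ell$ in place of $\ln d$.

*Proof of Theorem 3:* Fix an epoch. Condition on everything before it and on the adversary's coins. The seed is still uniform, and the adversary is now deterministic. Thus each possible string $\pi$ of predictions, counted from the start of the epoch, determines a list of examples that does not depend on the seed.

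Let $A(\pi)$ be the set of trials on which $\pi$ is wrong. Let $P(\pi)$ be the set of trials on which the ordinary Perceptron in $\mathbb R^d$ is wrong, when started from zero at the beginning of the epoch. This Perceptron is used only in the analysis. Call $\pi$ *critical* if it ends with a mistake and both sets have at most $B$ elements.

We claim that a critical string is determined by the pair $(A,P)$. (Encoding labels by the errors of a reference learner follows Ben-David, Pál, & Shalev-Shwartz, 2009.) The string ends at trial $\max A$. Suppose it is known before trial $t$. Then $\boldsymbol x_t$ is known, and so is the ordinary Perceptron's prediction. Whether $t\in P$ determines $y_t$, and whether $t\in A$ then determines $\widehat y_t$. This proves the claim.

There are therefore at most $\big(\sum_{i\le B}\binom ni\big)^2\le(en/B)^{2B}$ critical strings. By Lemma 1, except with probability $2(en/B)^{2B}e^{-\kappa k}$, the seed is faithful to the list of mistakes of every critical string. Suppose this holds and the epoch is completed. There are two cases.

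- If the ordinary Perceptron makes at least $B$ mistakes in the epoch, its first $B$ weight vectors have norm at most $\sqrt B$. The epoch is balanced.
- Otherwise, every prefix of the actual prediction string that ends with a mistake is critical. By (4) and (5), each partial sum of SBP's signed mistaken instances has norm at most $2+32\sqrt B\le34\sqrt B$. The epoch is again balanced.

At most $n/B$ epochs are completed. The total failure probability is thus at most $2(n/B)(en/B)^{-2B}\le(en/B)^{-B}$, and Lemma 2 concludes the proof. □

In small dimension no sketch is needed.

**Proposition 5.** *A deterministic learner with $O(d\ln B)$ bits satisfies (6) on every sequence.*

*Proof:* Round each coordinate of each instance toward zero to a multiple of $1/(B\sqrt d)$. Run the Perceptron on the rounded instances, restarting after every $B$ mistakes. Its weight vector has norm at most $\sqrt B$, so (2) gives the memory bound. Rounding moves each instance by at most $1/B$, so the true partial sums of mistakes have norm at most $\sqrt B+1$. Now apply Lemma 2. □

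## 3 A lower bound for every learner

In the hard sequence, the positive examples share a faint common direction and are hidden among many negative ones. To recognize a new positive example, the learner must have retained information about the sum of the earlier ones. We first bound how much it can retain.

### 3.1 What an on-line summary retains

An *$s$-bit summary* of random vectors $Z_1,\dots,Z_N$ is a sequence $W_0,\dots,W_N\in\{0,1\}^s$ of the form $W_i=f_i(W_{i-1},Z_i,\omega_i)$. Here $W_0,\omega_1,\dots,\omega_N$ are independent of each other and of the data.

**Theorem 6.** *Let $N\ge2$, and let $Z_1,\dots,Z_N$ be independent standard Gaussian vectors of any dimension. Every $s$-bit summary satisfies*

$$\Phi:=\mathbb E\,\big\|\mathbb E[Z_1+\dots+Z_N\mid W_N]\big\|^2\le\frac{34\,sN}{\log_2N}.$$

The quantity $\Phi$ is the trace of the Fisher information of $W_N$ about the common mean of the $Z_i$. An off-line summary holding the signs of $s$ coordinates of the sum has $\Phi=2sN/\pi$. An on-line summary can keep $\Theta(s/\ln N)$ coordinates of the running sum with $O(\ln N)$ bits each. The theorem says that no encoding does essentially better.

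*Proof:* Extend the process to indices $-N,\dots,2N$ by adding independent Gaussian vectors that the summary ignores. Thus $W_i=W_0$ for $i<0$ and $W_i=W_N$ for $i>N$. For $a\le b$ put

$$Y_{a,b}=Z_{a+1}+\dots+Z_b,\qquad F(a,b)=\mathbb E\,\big\|\mathbb E[Y_{a,b}\mid W_a,W_b]\big\|^2.$$

We use two properties.

(i) $Y_{a,b}$ is independent of the states up to time $a$.

(ii) Given $W_a$ and $W_b$, the vector $Y_{a,b}$ is independent of the states before $a$ and after $b$.

Property (ii) holds because the joint law factors into the law of the states up to $a$, the law of $(Z_{a+1},\dots,Z_b,W_b)$ given $W_a$, and the law of the later states given $W_b$.

*Step 1: every time scale must carry $\Phi$.* Let $t_0<\dots<t_l$ with $t_0\le0$ and $t_l\ge N$. Set $\Delta_i=\mathbb E[Y_{t_{i-1},t_i}\mid W_{t_{i-1}},W_{t_i}]$. By (ii), $\Delta_i$ is unchanged if we also condition on any of the other states $W_{t_0},\dots,W_{t_l}$. By (i), it follows that $\mathbb E[\Delta_i\mid W_{t_0},\dots,W_{t_{i-1}}]=0$, so the $\Delta_i$ are orthogonal. Jensen's inequality now gives

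$$\Phi=\mathbb E\big\|\mathbb E[Y_{t_0,t_l}\mid W_{t_l}]\big\|^2\le\mathbb E\Big\|\sum_i\Delta_i\Big\|^2=\sum_iF(t_{i-1},t_i).$$

Let $J=\lfloor\log_2N\rfloor$ and $0\le j\le J$. Split $b=1,\dots,2N$ into residue classes modulo $2^j$. In each class the windows $(b-2^j,b]$ are consecutive and cover $(0,N]$. Averaging over the classes yields

$$\Phi\le\sum_{b=1}^{2N}2^{-j}F(b-2^j,b). \tag{7}$$

*Step 2: the time scales share one memory.* If $Y\sim\mathcal N(0,vI)$ and $V$ takes finitely many values, then

$$\mathbb E\,\|\mathbb E[Y\mid V]\|^2\le2v\,I(Y;V). \tag{8}$$

Indeed, a distribution with mean $\boldsymbol z$ has relative entropy at least $\|\boldsymbol z\|^2/(2v)$ with respect to $\mathcal N(0,vI)$. This is the Donsker–Varadhan inequality for the function $\boldsymbol y\mapsto\boldsymbol z^\top\boldsymbol y/v$.

Fix $b$ and write $H_a=H(W_b\mid W_a)$, so that $H_b=0$ and $H_a\le s\ln2$. Let $a<a'\le b$. Given $W_{a'}$, the state $W_b$ is independent of $(W_a,Y_{a,a'})$. Together with (i), this gives

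$$I(Y_{a,a'};W_a,W_b)=H_a-H(W_b\mid W_a,Y_{a,a'})\le H_a-H_{a'}.$$

Write $Y_{a,b}=Y_{a,a'}+Y_{a',b}$ and condition on $(W_a,W_b)$. We bound the first part by (8). For the second part, conditioning on $W_{a'}$ as well can only increase the $L^2$ norm, and by (ii) that norm is then $\sqrt{F(a',b)}$. Hence

$$\sqrt{F(a,b)}\le\sqrt{2(a'-a)(H_a-H_{a'})}+\sqrt{F(a',b)}. \tag{9}$$

Put $\delta_0=H_{b-1}$ and $\delta_j=H_{b-2^j}-H_{b-2^{j-1}}$ for $1\le j\le J$. These numbers are nonnegative and sum to at most $s\ln2$. Iterating (9),

$$\sqrt{2^{-j}F(b-2^j,b)}\le\sum_{i=0}^j2^{-(j-i)/2}\sqrt{2\delta_i}.$$

The right side is a convolution with a sequence whose sum is $2+\sqrt2$. Young's inequality gives

$$\sum_{j=0}^J2^{-j}F(b-2^j,b)\le(2+\sqrt2)^2\cdot2s\ln2\le17s. \tag{10}$$

Summing (7) over $j$ and (10) over $b$, we obtain $(J+1)\Phi\le34sN$. □

To pass from Fisher information to prediction, we use two dimension-free facts (Bakry, Gentil, & Ledoux, 2014, Chap. 5). Write $\operatorname{Ent}(f)=\mathbb E[f\ln f]-\mathbb Ef\ln\mathbb Ef$. Let $\theta\sim\mathcal N(0,\gamma^2I)$, and let $X\sim\mathcal N(\theta,I)$ given $\theta$. For bounded, smooth, positive $f=f(\theta)$,

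$$\operatorname{Ent}(f)\le\frac{\gamma^2}2\,\mathbb E\frac{\|\nabla f\|^2}f,\qquad \operatorname{Ent}\big(\mathbb E[f\mid X]\big)\le\frac{\gamma^2}{1+\gamma^2}\operatorname{Ent}(f). \tag{11}$$

The first is the Gaussian logarithmic Sobolev inequality, used in the same way by Aras et al. (2019). The second is the decay of entropy along the Ornstein–Uhlenbeck semigroup.

**Lemma 7.** *Let $\theta\sim\mathcal N(0,\gamma^2I)$ and $N\ge2$. Given $\theta$, let $X_1,\dots,X_N,X$ be independent with law $\mathcal N(\theta,I)$. For every $s$-bit summary of $X_1,\dots,X_N$ whose randomness is independent of $(\theta,X)$, and every $i\le N$,*

$$I(W_i;X)\le\gamma^2s\,\min\Big\{1,\;\frac{17\gamma^2N}{\log_2N}\Big\}.$$

*Proof:* By freezing the state after step $i$, we may assume $i=N$. Let $p_w(\theta)=\mathbb P(W_N=w\mid\theta)$. This function is smooth, and it is positive unless it vanishes identically. For fixed $\theta$, the states form an $s$-bit summary of the standard Gaussian vectors $Z_i=X_i-\theta$. Differentiating the Gaussian density gives

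$$\nabla p_w(\theta)=p_w(\theta)\;\mathbb E[Z_1+\dots+Z_N\mid W_N=w,\theta].$$

By Theorem 6, $\sum_w\|\nabla p_w\|^2/p_w\le34sN/\log_2N$ for every $\theta$. Since $I(W_N;\theta)=\sum_w\operatorname{Ent}(p_w)$, the first inequality in (11) gives $I(W_N;\theta)\le17\gamma^2sN/\log_2N$. Also $I(W_N;\theta)\le s$.

Finally, $\mathbb P(W_N=w\mid X)=\mathbb E[p_w(\theta)\mid X]$. Summing the second inequality in (11) over $w$ gives $I(W_N;X)\le\gamma^2I(W_N;\theta)$. □

### 3.2 Analysis

**Theorem 8.** *There is an absolute constant $c_1>0$ with the following property. Let $U\ge20$, let $m\ge1$ be an integer, and let $n\ge2^{12}m$ and $d\ge U^2\ln n$. Suppose an $s$-bit learner, possibly with a free string, has $\mathbb EM\le m$ on every $U$-separable sequence of length $n$. Then*

$$s\ge c_1\,U^2\ln\frac nm\;\max\Big\{1,\;\frac{U^2\ln(2m)}m\Big\}.$$

*Proof:* Set $\gamma=20/U\le1$, $d'=d-1$, $N=8m$, and $Q=\lfloor n/(16m)\rfloor$.

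*The sequence.* Draw $\theta\sim\mathcal N(0,\gamma^2I_{d'})$. Divide the first $2QN$ trials into $N$ blocks of length $2Q$. In block $i$, choose a position $\tau_i$ uniformly at random. That trial has label $+1$ and raw vector $X_i=\theta+Z_i$, with $Z_i$ standard Gaussian. Every other trial has label $-1$ and an independent raw vector from $\mathcal N(0,(1+\gamma^2)I_{d'})$. Note that this is also the marginal law of $X_i$.

A raw vector $X$ is presented as the instance $\big(X/(2\sqrt{d'}),\,1/2\big)$ if $\|X\|^2\le3d'$, and as $\boldsymbol 0$ otherwise. All instances have norm at most $1$.

*Separability.* Let $\widehat\theta=\theta/\|\theta\|$, and consider the following $2n+1$ conditions:

- $\|\theta\|\ge\frac34\gamma\sqrt{d'}$;
- each raw vector has squared norm at most $3d'$;
- each $Z_i$, and each negative raw vector, has component along $\widehat\theta$ of magnitude at most $\frac14\gamma\sqrt{d'}$.

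By the Gaussian and chi-square tail bounds, each condition fails with probability at most $2e^{-\gamma^2d'/64}\le2n^{-3}$. So all of them hold with probability at least $1-1/n$.

In that case let $\boldsymbol u=(16\widehat\theta/\gamma,\,-6)$. Its score on a raw vector $X$ is $8\,\widehat\theta^\top X/(\gamma\sqrt{d'})-3$. This is at least $1$ on positive examples and at most $-1$ on negative ones. Moreover $\|\boldsymbol u\|^2=0.64\,U^2+36\le U^2$.

The expected number of mistakes on the random sequence is therefore at most $m+1\le2m$. If there is a free string, fix a value of it for which this remains true. Some block $i$ then has at most $1/4$ expected mistakes.

*A test of independence.* Let $W_l$ be the learner's state after block $l$, and $W_0$ its initial state. The positions, the negative examples and the learner's coins are independent of $\theta$ and of the $Z_l$. Hence $W_0,\dots,W_N$ is an $s$-bit summary of $X_1,\dots,X_N$, as required in Lemma 7.

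Given a state $w$ and a raw vector $X$, perform the following test. Choose $t$ uniformly in $\{1,\dots,Q\}$. Start the learner in state $w$ at the beginning of block $i$, and feed it $t-1$ fresh negative examples. Then present $X$, and accept if the prediction is $+1$.

Let $\alpha$ be the acceptance probability when $(w,X)$ has the joint law of $(W_{i-1},X_i)$. Let $\beta$ be the acceptance probability under the product of the two marginals.

For $t\le Q$, the event $\tau_i=t$ has probability $1/(2Q)$, and on it the real block reproduces the test under the joint law. The event $\tau_i>t$ has probability at least $1/2$, and on it the real block reproduces the test under the product law. Counting the mistakes in the first $Q$ trials of the block gives

$$\frac{1-\alpha}2+\frac{Q\beta}2\le\frac14.$$

Thus $\alpha\ge1/2$ and $\beta\le1/(2Q)$. By the data processing inequality for relative entropy,

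$$I(W_{i-1};X_i)\ge\alpha\ln\frac1\beta-\ln2\ge\frac12\ln\frac Q2\ge\frac14\ln\frac nm.$$

The last step uses $Q/2\ge n/(64m)\ge\sqrt{n/m}$. Comparing with Lemma 7, for $\gamma=20/U$ and $N=8m$, proves the theorem. □

The next lemma accounts for the cost of the seed. It is proved in Appendix B.

**Lemma 9.** *Let $U\ge4$, let $m\ge2$ be an integer, and let $n\ge4m$. If an $s$-bit learner without a free string has $\mathbb EM\le m$ on every $U$-separable sequence of length $n$, then $d\le512\,m^2\,8^s$.*

We can now state the main result.

**Theorem 10.** *For every $c\ge5000$ there is a $K$ such that, whenever $U\ge K$, $n\ge KU^2$ and $d\ge KU^2\ln U$, the least memory of a $c$-competitive learner is*

$$\Theta\big(\min\{d,\;U^2\ln(n/U^2)\}\ln U+\ln d\big)\ \text{ bits},$$

*and the least memory of a deterministic $c$-competitive learner is $\Theta(d\ln U)$ bits. The implied constants depend only on $c$. The first amount also suffices for $M\le c(D+US+U^2)$ to hold with probability at least $1-1/n$ against adaptive adversaries.*

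*Remark 11.* The lower bounds use only fixed separable sequences. Hence noise, shifts and adaptivity together increase the memory by at most a constant factor. Also, when $n/U^2$ is a large constant and $\ln d=O(U^2)$, the trade-off reads $U=\Theta(\sqrt{s/\ln s})$. A logarithm like the one that Cavallanti et al. (2007) removed from the trade-off in support vectors is thus unavoidable in bits.

*Proof of Theorem 10:* For the upper bounds take $\varepsilon=1/2$ and $B=\lceil(68U)^2\rceil$. Use Theorem 3 or Proposition 5, whichever needs less memory. The failure event adds at most $1$ to $\mathbb EM$, and $2D+68S\sqrt B+B+1\le5000(D+US+U^2)$.

For the randomized lower bound, put $m=\lceil cU^2\rceil$ and $n'=\min\{n,\lfloor e^{d/U^2}\rfloor\}$. Then $d\ge U^2\ln n'$. For $K$ large enough we also have $n'\ge2^{12}m$ and

$$\ln(n'/m)\ge\tfrac12\min\{d/U^2,\;\ln(n/U^2)\}.$$

Theorem 8, with horizon $n'$, gives the first term. In particular $\ln m=O(s)$, so Lemma 9 gives $\ln d=O(s)$.

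Now let the learner be deterministic. Modify it so that it changes state only on mistakes, and uses the number of mistakes so far, capped at $m$, as its clock. This costs $O(\ln m)$ extra bits. On a separable sequence of any length, the mistaken trials form a separable sequence on which the original learner errs every time. Since $n>m$, there are at most $m$ such trials. Apply Theorem 8 to the modified learner with horizon $\lfloor e^{d/U^2}\rfloor$. We get $s+O(\ln m)=\Omega(d\ln U)$, and so $s=\Omega(d\ln U)$ for $K$ large enough. □

## 4 Trading precision for mistakes

In Theorem 8, the factor $\ln U$ weakens to $(\ln U)/q$ when $qU^2$ mistakes are allowed. We now show that this reflects a real trade-off. The idea is to keep a coarse long-term weight vector and to refine only one of $q$ groups of its coordinates in each epoch. A small sketch keeps the sum of that epoch's mistakes short.

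### 4.1 Analysis

**Theorem 12.** *Let $U$ be sufficiently large, let $n\ge U^3$, and let $q$ be an integer with $2\le q\le\ln U$. There is a learner with a free string and*

$$O\Big(U^2\ln n\,\Big(\ln q+\frac{\ln U}q\Big)\Big)$$

*bits that has $\mathbb EM=O(qU^2)$ on every fixed $U$-separable sequence of length $n$.*

*Remark 13.* Consider learners with a free string, with $n\ge U^3$ and $d\ge U^2\ln n$. For $m$ between a large constant times $U^2$ and $U^2\ln U/\ln\ln U$, Theorems 8 and 12 show that the memory needed for $m$ expected mistakes is $\Theta(U^4\ln U\ln n/m)$. For larger $m$, up to $n^{0.9}$, it is $U^2\ln n$ up to a factor $O(\ln\ln U)$.

*Proof of Theorem 12:* Read a Gaussian matrix with $O(U^2\ln n)$ rows from the free string. With probability at least $1-1/n$, after rescaling, it maps the sequence to a $4U$-separable sequence in the unit ball (Arriaga & Vempala, 2006). Instances that fall outside the ball are replaced by $\boldsymbol0$, and failure adds at most $1$ to $\mathbb EM$. After replacing $U$ by $4U$, we may thus assume that $d=O(U^2\ln n)$, that $q$ divides $d$, and that some $\boldsymbol u$ of norm at most $U$ separates the data with margin $1$.

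*The learner.* Set $B=\lceil U^2/q\rceil$, $\lambda=1/256$ and $\eta=\sqrt{\lambda B/d}$, and take $k$ as in Theorem 3. Split the coordinates into $q$ equal groups. Maintain $\boldsymbol w\in\eta\mathbb Z^d$, initially zero and constant during each epoch. Run Fig. 1 with the prediction changed to $\operatorname{sgn}(\boldsymbol w^\top\boldsymbol x_t+\boldsymbol a^\top\boldsymbol h/k)$.

At the start of each epoch choose a group $\Gamma$ uniformly at random. Let $\boldsymbol v$ be the sum of the epoch's signed mistaken instances. The learner accumulates an approximation $\widetilde{\boldsymbol v}_\Gamma$ of its restriction $\boldsymbol v_\Gamma$, rounding each summand toward zero on a grid of spacing $U^{-4}/\sqrt{d/q}$. The total error is at most $U^{-2}$.

When the epoch is completed, the learner projects $\boldsymbol w_\Gamma+\lambda\widetilde{\boldsymbol v}_\Gamma$ onto the ball of radius $10U$. It rounds each coordinate at random, without bias, to an adjacent multiple of $\eta$. The result, which has norm at most $11U$, is the new $\boldsymbol w_\Gamma$.

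*Memory.* Since $\|\boldsymbol w\|\le11U\sqrt q$, by (2) the vector $\boldsymbol w$ takes $O(d\ln q)$ bits. Similarly, $\widetilde{\boldsymbol v}_\Gamma$ takes $O((d/q)\ln U)$ bits. The sketch takes $O(B\ln n\ln U)$ bits.

*Mistakes.* By Lemma 1 and a union bound over epochs and sublists, with probability at least $1-1/n$ the seed of every completed epoch is faithful to its list of mistakes. Consider a completed epoch with a faithful seed. On each mistake, $y_t\boldsymbol w^\top\boldsymbol x_t\le-y_t\boldsymbol a^\top\boldsymbol h/k$. Summing over the epoch and using (5), with $\boldsymbol a$ and $\boldsymbol e$ now the final values, we get

$$\boldsymbol w^\top\boldsymbol v\le\frac{\sum_je_j-\|\boldsymbol a\|^2}{2k}\le8B-\frac{\|\boldsymbol v\|^2-8}{256}\le9B-\lambda\|\boldsymbol v\|^2.$$

Put $\boldsymbol z=10\boldsymbol u-\boldsymbol w$. Since $\boldsymbol u^\top\boldsymbol v\ge B$, we have $\boldsymbol z^\top\boldsymbol v\ge B+\lambda\|\boldsymbol v\|^2$, and therefore

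$$\|\boldsymbol z-\lambda\boldsymbol v\|^2\le\|\boldsymbol z\|^2-2\lambda B.$$

The group $\Gamma$ affects no prediction in its own epoch. It is therefore still uniform given $\boldsymbol v$, and given that the epoch is completed with a faithful seed. So adding $\lambda\boldsymbol v_\Gamma$ to $\boldsymbol w_\Gamma$ decreases $\|\boldsymbol z\|^2$ by at least $2\lambda B/q$ in expectation. The remaining operations have the following effects.

- Since $\|\boldsymbol z_\Gamma-\lambda\boldsymbol v_\Gamma\|\le21U+\lambda B\le U^2$, using $\widetilde{\boldsymbol v}_\Gamma$ in place of $\boldsymbol v_\Gamma$ adds at most $3\lambda\le\lambda B/(2q)$.
- The projection adds nothing, because the ball contains $10\boldsymbol u_\Gamma$.
- The random rounding adds at most $(d/q)\eta^2/4=\lambda B/(4q)$ in expectation.

The net expected decrease is at least $\lambda B/q$. Initially $\|\boldsymbol z\|^2\le100U^2$. Hence the expected number of epochs before the first incomplete or unfaithful one is at most $100qU^2/(\lambda B)$. Each epoch has at most $B$ mistakes, and unfaithful seeds add at most $1$ to $\mathbb EM$. Thus $\mathbb EM=O(qU^2)$. □

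## 5 Conclusions and open problems

We have determined, up to constant factors, the number of bits needed to track a high-dimensional hyperplane with a Perceptron-type guarantee. A rounded Perceptron on a periodically renewed sketch is optimal among all algorithms, and it withstands adaptive adversaries. We have not optimized the constants or run experiments.

Three questions remain. First, Theorem 10 assumes $d\gtrsim U^2\ln U$. In much lower dimension $U^2$ is no longer the best mistake bound, and the trade-off may be different. Second, Remark 13 leaves a factor $\ln\ln U$ open for large mistake bounds, and we do not know whether Theorem 12 extends to adaptive adversaries. Third, our algorithm is efficient only for kernels with explicit or random features. For a kernel available only as a black box, an efficient learner may have to store its support vectors in full.

## Appendix A: Proof of Lemma 2

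Consider a balanced epoch, and let $\boldsymbol v_l=\sum_{i\le l}y_{t_i}\boldsymbol x_{t_i}$. Let $D'$ and $S'$ be the hinge loss and the shift within the epoch. Summation by parts gives

$$B-D'\le\sum_{l=1}^B\boldsymbol u_{t_l}^\top(\boldsymbol v_l-\boldsymbol v_{l-1})=\boldsymbol u_{t_B}^\top\boldsymbol v_B+\sum_{l<B}(\boldsymbol u_{t_l}-\boldsymbol u_{t_{l+1}})^\top\boldsymbol v_l\le34\sqrt B\,(U+S').$$

Since $34U\sqrt B\le(1-\varepsilon)B$, we get $\varepsilon B\le D'+34S'\sqrt B$. Sum over the completed epochs, and add $B$ for the last, incomplete one. □

## Appendix B: Proof of Lemma 9

By greedy packing and Hoeffding's inequality, there are at least $e^{d/8}$ sign vectors at pairwise Hamming distance at least $d/4$. After normalization, their pairwise inner products are at most $1/2$.

Let $T=4m$. During the first $T$ trials, the learner's response to a given instance is described by a table of $4T\,4^s$ probabilities. It lists the probability of each prediction and next state, given the time, the current state and the label. Divide $[0,1]$ into $2^sT^2$ equal intervals, and record the interval containing each entry. The logarithm of the number of possible records is $4T\,4^s\ln(2^sT^2)\le4T^28^s$.

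Suppose $d>32T^28^s$. Then two vectors $\boldsymbol x,\boldsymbol x'$ of the packing have the same record. Draw $T$ independent uniform labels, and present $\boldsymbol x$ when the label is $+1$ and $\boldsymbol x'$ when it is $-1$. This sequence is separated by $2(\boldsymbol x-\boldsymbol x')$, which has norm at most $4$.

Compare it with the sequence that has the same labels but always presents $\boldsymbol x$. On that sequence the learner makes $T/2$ expected mistakes. From any common state, the two one-step laws differ by at most $T^{-2}$ in total variation. The two runs can therefore be coupled to agree with probability at least $1-1/T$. So on the separable sequence $\mathbb EM\ge T/2-1>m$, a contradiction. □
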